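# Degree correction opens a low-degree computational gap in weighted networks with symmetric unimodal noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree-corrected distribution-free model gives every node of a weighted network an unknown degree parameter. We determine the computational price of these parameters in the low-degree framework, up to logarithmic factors. We assume a fixed number of linear-size communities, degree parameters of bounded ratio, and connectivity entries bounded away from zero. The noise is additive and i.i.d., with a symmetric unimodal density bounded by one.

When the density is known, a Hellinger distance $H_*$ sets the statistical threshold $n\approx 1/H_*$. A smaller number $J_*$, the least information left in a weight after rounding, sets a second threshold $n\approx 1/J_*$. Above it, one polynomial-time spectral algorithm recovers the communities exactly without knowing the density. Below it, no function of low coordinate degree predicts even one label.

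The two thresholds agree for log-concave noise. In general $J_*\gtrsim H_*^{4/3}$, and a mixture of two centred normal laws attains this exponent. For that mixture a polynomial gap appears with two equal communities, and it closes when the degree parameters are revealed.

## Introduction

The stochastic block model [1] has two standard extensions. Degree correction [2] lets nodes of one community have different expected degrees, and edge weights record the strength of each tie. Qing's degree-corrected distribution-free model (DCDFM) [3] combines them. It prescribes only the mean of the weight matrix, and it is fitted by nDFA, a spectral method with row normalization. The error bound for nDFA depends on the noise through its variance and its largest value. It does not say how much noise an efficient method can tolerate for a given distribution.

Each extension is well understood on its own. For unweighted degree-corrected networks, optimal rates are attained in polynomial time under the conditions of [4]; see [5] for recent work on exact recovery. For weighted networks without degree correction, a Rényi divergence governs the error, and efficient methods attain it under the conditions of [6, 7]. For spiked matrices with a fixed smooth noise density, Fisher information governs both the statistical and the spectral threshold [8–10]. These results suggest that the two extensions can be combined at little computational cost.

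We show that this fails for low-degree algorithms, and we find the correct threshold. The following results hold under Assumptions 1 and 2 below, with $H_*$ and $J_*$ as in Definition 1.

(a) A spectral algorithm, zDFA, recovers all communities when $nJ_*\ge C\log^2 n$. It does not know the noise distribution and needs no moments (Theorem 1).

(b) When $nJ_*\le c(D^2\log n)^{-8}$, no function of coordinate degree $D$ predicts the label of one node under a log-uniform prior on the degree parameters. This holds even if all other labels, the connectivity matrix and the noise law are known (Theorem 2). Such bounds are standard evidence of hardness [11, 12]. They are not lower bounds against all polynomial-time algorithms.

(c) With known noise law, the statistical threshold is $nH_*\approx1$. For two symmetric communities it is reached in polynomial time when the degree parameters and connectivity matrix are also known (Theorem 3). We always have $cH_*^{4/3}\le J_*\le H_*$, and the exponent $4/3$ is sharp (Corollary 1 and Example 2).

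The closest hardness results concern group synchronization [13–15] and regression with oblivious contamination [16]. There the hard object is the group-valued or continuous parameter itself. Here the target is one bit, and a nuisance parameter causes the difficulty.

We use several known ideas. The cumulant method is due to Schramm and Wein [12], and our version uses a dual certificate in the spirit of Sohn and Wein [17]. Coordinate degree comes from [11, 10]. The quantity $J(h)$ is a discrete relative of the smoothed Fisher information of [18]. The algorithm combines adaptive score estimation [19], row normalization as in [3], and neighbourhood smoothing [20].

***Notations.*** Write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a matrix $M$, $M_i$ is its $i$th row, $M'$ its transpose, $\|M\|$ its spectral norm and $\|M\|_{\max}$ its largest absolute entry. For a vector $v$, put $\bar v=v/\|v\|$ and $\bar 0=0$, so that $\|\bar v-\bar w\|\le2\|v-w\|/\|w\|$. For densities, $\mathsf h^2(\mathsf p,\mathsf q)=\frac12\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$. We set $0/0=0$. Integers $K\ge2$ and $b\ge2K$ are fixed. Positive constants $c,C$ depend only on $K$ and $b$, and $n$ is large in terms of $K$ and $b$.

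## Degree-Corrected Distribution-Free Model with unimodal noise

Node $i$ has a label $\ell(i)\in[K]$ and a degree parameter $\theta_i$. For pairs $e=ij$ with $i<j$ we observe
$$A_{ij}=\Omega_{ij}+\xi_{ij},\qquad \Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}.$$

**Assumption 1.** Each community has at least $n/b$ nodes, and $1\le\theta_i\le b$. The matrix $P$ is symmetric, has distinct rows of unit Euclidean norm, and satisfies $|P_{kl}|\ge1/b$.

**Assumption 2.** The $\xi_{ij}$ are independent copies of a variable $\xi$. Its density $f$ is even, nonincreasing on $[0,\infty)$, and satisfies $f(0)\le1$.

**Remark 1.** When $\xi$ has a mean, this is the DCDFM with additive noise. Both $P$ and $f$ may depend on $n$, and $P$ may be singular or have negative entries. Unit rows fix the scaling between $P$ and $\theta$. The overall signal-to-noise ratio is carried by $f$.

**Definition 1.** Let $\Delta=\frac12\min_{k\ne l}\|P_k-P_l\|\in(0,1]$ and $p_k(h)=\mathbb P(|\xi-kh|\le h/2)$. Define
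$$H(t)=\mathsf h^2\big(f,f(\cdot-t)\big),\qquad J(h)=\sum_{k\ge0}\Big(\sqrt{p_k(h)}-\sqrt{p_{k+1}(h)}\Big)^2,$$
$$H_*=H(\Delta),\qquad J_*=\inf_{\Delta\le h\le1}J(h).$$

Thus $J(h)$ is the squared Hellinger distance between $\xi$ and $\xi+h$ after both are rounded to the nearest multiple of $h$. Informally, if the degree parameters are known only to precision $h$, finer digits of a weight cannot be used. An algorithm has to pass through every precision from $1$ down to $\Delta$, and $J_*$ measures the hardest one.

When working at one scale we rescale so that $h=1$. We then write $J=J(1)$, $p_k=p_k(1)$, and
$$\mu(a)=f(a-\tfrac12)-f(a+\tfrac12),\qquad o_k=p_{(k-2)_+}-p_{k+2}.$$
The function $\mu$ is odd, nonnegative on $[0,\infty)$ and nondecreasing on $[0,\frac12]$. Also $\int_k^{k+1}\mu=p_k-p_{k+1}$, and $p_{k+1}\le f(k)\le p_{k-1}$ for $k\ge1$. Telescoping and the Cauchy–Schwarz inequality give
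$$(\sqrt{p_k}-\sqrt{p_{k+j}})^2\le jJ,\qquad p_0\le2\sqrt J,\tag{1}$$
$$\sum_{k\ge1}\frac{o_k^2}{4p_{(k-2)_+}}\le\sum_{k\ge1}\big(\sqrt{p_{(k-2)_+}}-\sqrt{p_{k+2}}\big)^2\le16J.\tag{2}$$

**Lemma 1.** Under Assumption 2:

(i) $H$ is even and nondecreasing on $[0,\infty)$, $\sqrt H$ is subadditive, and $H(t)\le|t|$.

(ii) $J(h)/12\le J(3h)\le9J(h)$.

(iii) $J(h)\le H(h)\le20J(h)^{3/4}$. If $f$ is log-concave, then $H(h)\le256J(h)$.

*Proof.* (i) The sets $I_r=\{\sqrt f>r\}$ are centred intervals, and $1-H(t)=\iint|I_r\cap(I_s+t)|\,dr\,ds$. This gives monotonicity. Subadditivity is the triangle inequality. Finally, $H(t)$ is at most the total variation distance, which is $\mathbb P(|\xi|\le|t|/2)\le|t|$.

(ii) Rounding at scale $3h$ is a function of rounding at scale $h$. Data processing and the triangle inequality therefore give the upper bound.

For the lower bound put $\pi_k=p_{3k-1}+p_{3k}+p_{3k+1}$ and $m=(3k-1)_+$. Then $\pi_k\le3p_m$ and $\pi_k-\pi_{k+1}\ge p_m-p_{3k+2}$. The terms of $J(h)$ with indices $m,\dots,3k+1$ sum to at most
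$$\frac{(p_m-p_{3k+2})^2}{p_m}\le\frac{3(\pi_k-\pi_{k+1})^2}{\pi_k}\le12(\sqrt{\pi_k}-\sqrt{\pi_{k+1}})^2 .$$
Now sum over $k$.

(iii) The first inequality is data processing. With $h=1$,
$$H(1)=\int_0^\infty\Big(\sqrt{f(a-\tfrac12)}-\sqrt{f(a+\tfrac12)}\Big)^2da .$$
By (2), the range $a\ge3/2$ contributes at most $16J$. By (1), the rest contributes at most $\int_0^2\mu=p_0-p_2\le2\sqrt{2p_0J}\le4J^{3/4}$.

Now let $f$ be log-concave. If $f(2)\ge f(0)/2$, then $f(2)/f(0)\ge f(4)/f(2)$ gives
$$(\sqrt{f(0)}-\sqrt{f(2)})^2\le2(\sqrt{f(2)}-\sqrt{f(4)})^2\le2(\sqrt{p_1}-\sqrt{p_5})^2\le8J .$$
Hence $H(1)\le28J$. Otherwise $f(a+2)\le f(a)/2$ for all $a\ge0$. Then $\mathbb P(|\xi|\le2)\ge1/2$, so $p_0\ge1/8$ and $J\ge1/256$. ∎

**Lemma 2.** Under Assumption 1, $1/b\le|\Omega_{ij}|\le b^2$, and the following hold.

(i) Every linear combination $v$ of rows of $\Omega$ satisfies $\|v\|_\infty\le C\|v\|/\sqrt n$.

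(ii) If $\ell(i)=\ell(j)$, then $\Omega_i=r\Omega_j$ for some $r\in[1/b,b]$.

(iii) If $\ell(i)\ne\ell(j)$ and $r>0$, then $|\Omega_{ik}-r\Omega_{jk}|\ge c\Delta$ for all $k$ in some community. In particular $\|\bar\Omega_i-\bar\Omega_j\|\ge c\Delta$.

*Proof.* The entry bounds and (ii) are immediate. A combination of rows has entries $v_k=\theta_kx_{\ell(k)}$ for some $x\in\mathbb R^K$. So $\|v\|\ge\sqrt{n/b}\,\|x\|$ and $\|v\|_\infty\le b\|x\|$, which proves (i). In (iii), $x=\theta_iP_{\ell(i)}-r\theta_jP_{\ell(j)}$ has norm at least $\frac12\|P_{\ell(i)}-P_{\ell(j)}\|\ge\Delta$. ∎

## Algorithm: zDFA

The zooming distribution-free algorithm (zDFA) keeps a symmetric estimate $M$ of $\Omega$ with entrywise error at most $h$. Each round learns a transformation of the weights suited to that precision. A spectral step then divides the error by three.

Let $\eta$ be a small constant, a negative power of $3$ depending only on $K$ and $b$. Put
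$$t_0=\lceil2\log_3n\rceil,\qquad\rho=\eta^2/t_0,\qquad m=2\lceil5\log_2n\rceil+1,\qquad\tau=\eta^{-3}n^{-2}\log^2n .$$
Let $\phi(a)=(1-|a|)_+$ and $B=\phi*\mathbf 1_{[-1/2,1/2]}$. Then $B\ge0$ is even and supported on $[-\frac32,\frac32]$. Its derivative satisfies $|B'|\le1$, and $\sum_{k\in\mathbb Z}B(a-k)=1$.

A *batch of rate $q$* contains each pair not used in an earlier batch, independently with probability $q$. Given a function $\psi$, the batch defines the symmetric matrix
$$Y_e=M_e+q^{-1}\mathbf 1\{e\text{ is in the batch}\}\,\psi(A_e-M_e),\qquad Y_{ii}=M_{ii}.$$

**Algorithm 1 (zDFA).** The input is $A,K,b$. Start with $M=0$, and let $h$ be the least power of $3$ that is at least $b^2$. Repeat the following steps at most $t_0$ times.

1. *Score.* Put $\lambda=h/\eta$. Draw a batch of rate $\rho$ and set $r_e=(A_e-M_e)/\lambda$. For $k\in[n]$, let $\hat d_k$ be the batch average of $B'(r_e-k)$. Let $\hat v_k$ be $\tau$ plus the fraction of the batch with $|r_e-k|\le3$. Put $\hat I=\sum_k\hat d_k^2/\hat v_k$ and
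$$\psi(a)=\frac{\lambda}{2\hat I}\sum_{k=1}^n\frac{\hat d_k}{\hat v_k}\big\{B(a/\lambda-k)-B(a/\lambda+k)\big\}.$$
2. *Eigenvectors.* Draw a batch of rate $\rho$. Let $\hat U$ hold orthonormal eigenvectors of its matrix $Y$ for the $K$ eigenvalues of largest magnitude.
3. *Rows.* Draw $m$ batches of rate $\rho/m$. Let $X$ be the entrywise median of the $m$ matrices $Y\hat U$, and put $R=X\hat U'$.
4. *Smoothing.* Let $\mathcal N_j$ consist of the $\lceil n/b\rceil$ indices $k$ with $\bar R_k$ nearest to $\bar R_j$. Replace $M$ by the symmetric part of the matrix with entries
$$\frac1{|\mathcal N_j|}\sum_{k\in\mathcal N_j}\frac{\|R_j\|}{\|R_k\|}R_{ik}.$$
Replace $h$ by $h/3$.
5. *Stopping.* Join $i$ and $j$ if $\|\bar M_i-\bar M_j\|\le4bh$. If this graph has exactly $K$ components, output them and stop.

The algorithm uses $O(\log n)$ eigendecompositions and polynomially many other arithmetic operations.

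## Consistency of zDFA

In this section $c,C$ do not depend on $\eta$, while $C_\eta$ may. The *past* consists of the batches already drawn and the weights in them.

The batches do not depend on the weights, and each pair is used with probability at most $3\eta^2$. By Chernoff's bound, two facts hold outside an event of probability $n^{-4}$. Every node lies in fewer than $4\eta^2n$ used pairs, and every batch of rate $\rho$ has at least $\rho n^2/5$ pairs. We stop the analysis at the first violation, so we may assume both facts whenever we condition on batches already drawn.

**Lemma 3.** Suppose $\|M-\Omega\|_{\max}\le h$ and $nJ(\lambda)\ge\eta^{-5}\log^2n$. With conditional probability at least $1-n^{-4}$, the function $\psi$ of Step 1 satisfies, for all $|\delta|\le h$,
$$|\mathbb E\psi(\xi+\delta)-\delta|\le C\eta h,\qquad\mathbb E\psi(\xi+\delta)^2\le\frac{C\lambda^2}{J(\lambda)},\qquad\|\psi\|_\infty\le\frac{C\lambda}{J(\lambda)}.$$
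The expectations are over an independent copy of $\xi$.

*Proof.* Rescale so that $\lambda=1$. Given the past and the set of pairs in the batch, the variables $r_e=\xi_e+\delta_e$ are independent, with $|\delta_e|\le\eta$.

For $k\ge1$ put
$$d_k(\delta)=\mathbb EB'(\xi+\delta-k)=\int\phi(a+\delta-k)\mu(a)\,da,\qquad d_k=d_k(0).$$
Then $0\le d_k\le o_k$, and $|d_k(\delta)-d_k|\le2\eta o_k$ for $|\delta|\le\eta$. Moreover,
$$p_{(k-2)_+}\le\mathbb P(|\xi-k|\le\tfrac52)\le\mathbb E\hat v_k-\tau\le7p_{(k-3)_+}.\tag{3}$$

The batch size $N$ satisfies $N^{-1}\log n\le C\eta\tau$. For small $\eta$, Bernstein's inequality therefore gives, with probability at least $1-n^{-4}$ and for all $k\in[n]$,
$$|\hat v_k-\mathbb E\hat v_k|\le\tfrac12\mathbb E\hat v_k,\qquad|\hat d_k-\mathbb E\hat d_k|\le\sqrt{\tau\,\mathbb E\hat v_k}.$$
Use the inner product $\langle x,x'\rangle_*=\sum_{k\le n}x_kx'_k/\hat v_k$. From (2), (3) and $n\tau\le\eta^2J$ we get
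$$\|d\|_*^2\le CJ,\qquad\|d(\delta)-d\|_*\le C\eta\sqrt J,\qquad\|\hat d-d\|_*\le C\eta\sqrt J.\tag{4}$$

We next show that $\|d\|_*^2\ge cJ$. Put $\nabla_k=p_k-p_{k+1}$. For $k\ge1$ we have $\nabla_k\le d_k+d_{k+1}$. Since $\mu$ is nondecreasing on $[0,\frac12]$, we also have $\nabla_0\le2\int_{1/4}^1\mu\le8d_1$.

Let $k_0$ be the least $k\ge0$ such that $k=n$, or $p_k<\tau$, or $p_{(k-3)_+}>2p_k$. By (3),
$$S:=\sum_{k<k_0}\nabla_k^2/p_k\le C\|d\|_*^2 .$$
The terms of $J$ with $k\ge k_0$ sum to at most $p_{k_0}$, so $J\le S+p_{k_0}$. In the first two cases, $p_{k_0}\le\tau+1/n$. In the third, some $j$ with $(k_0-3)_+\le j<k_0$ has $\nabla_j\ge p_{(k_0-3)_+}/6$, and so $p_{k_0}\le36S$. Thus $J\le37S+\tau+1/n$. Since $\tau+1/n\le J/2$, the claim follows.

Together with (4), this gives $cJ\le\hat I\le CJ$ for small $\eta$. By symmetry $\mathbb E\psi(\xi)=0$, and for $|\delta|\le\eta$,
$$\frac{d}{d\delta}\mathbb E\psi(\xi+\delta)=\frac{\langle\hat d,\,d(\delta)+d(-\delta)\rangle_*}{2\hat I}=1+O(\eta).$$
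This proves the first bound.

The translates of $B$ sum to one, and $\mathbb EB(\xi+\delta\pm k)\le2\hat v_k$ by (3). Hence
$$\mathbb E\psi(\xi+\delta)^2\le\hat I^{-2}\sum_k(\hat d_k/\hat v_k)^2\,\hat v_k=1/\hat I .$$
The last bound follows from $|\hat d_k|\le\hat v_k$. ∎

**Lemma 4.** Let $\Omega$ satisfy Assumption 1, and suppose $\|M-\Omega\|_{\max}\le h\le3b^2$. Suppose the weights are independent. For each unused pair $e$, let $\psi_e$ be a function determined by the past such that
$$|\mathbb E\psi_e(A_e)-(\Omega_e-M_e)|\le C\eta h,\qquad\mathbb E\psi_e(A_e)^2\le C_\eta h^2/J,\qquad|\psi_e|\le C_\eta h/J$$
for some number $J>0$. Run Steps 2–4 with $\psi_e(A_e)$ in place of $\psi(A_e-M_e)$. If $nJ/\log^2n$ exceeds a constant depending on $\eta,K,b$, then the new $M$ satisfies $\|M-\Omega\|_{\max}\le h/3$, except with probability $Cn^{-4}$.

*Proof.* For any batch, condition on its past and write $Y=\Omega+\Xi+W$, where $W=Y-\mathbb EY$. The entries of $\Xi$ are at most $C\eta h$ in absolute value on unused pairs, and at most $h$ on used pairs and the diagonal. Hence
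$$\|\Xi_i\|\le C\eta h\sqrt n,\qquad\|\Xi\|\le C\eta hn .$$

In Step 2, the entries of $W$ above the diagonal are independent. They have variance at most $C_\eta h^2/(\rho J)$ and absolute value at most $2C_\eta h/(\rho J)$. The matrix Bernstein inequality [21] gives, with probability at least $1-n^{-4}$,
$$\|W\|\le C_\eta h\left(\sqrt{\frac{n\log n}{\rho J}}+\frac{\log n}{\rho J}\right)\le\eta hn .$$
Since $\Omega$ has rank at most $K$, Weyl's inequality gives
$$\|\Omega(I-\hat U\hat U')\|\le2\|Y-\Omega\|\le C\eta hn .$$
By Lemma 2(ii), at least $n/b$ rows of $\Omega$ are multiples of $\Omega_i$ by factors of at least $1/b$. Therefore $\|\Omega_i(I-\hat U\hat U')\|\le C\eta h\sqrt n$ for every $i$.

In Step 3, each entry of $W\hat U$ has conditional variance at most $C_\eta mh^2/(\rho J)\le\eta^2h^2n/8$. So each entry of $Y\hat U$ is within $C\eta h\sqrt n$ of the corresponding entry of $\Omega\hat U$ with conditional probability at least $7/8$. The median fails with probability at most $2^m8^{-m/2}\le n^{-5}$. A union bound gives
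$$\|R_i-\Omega_i\|\le C\eta h\sqrt n\quad\text{for all }i.\tag{5}$$

For small $\eta$, it follows that $c\sqrt n\le\|R_i\|\le C\sqrt n$. Also $\|\bar R_k-\bar R_j\|\le C\eta h$ whenever $\ell(k)=\ell(j)$, and hence for all $k\in\mathcal N_j$. For $k\in\mathcal N_j$ put $r=\|R_j\|/\|R_k\|$. Then $\|r\Omega_k-\Omega_j\|\le C\eta h\sqrt n$, and Lemma 2(i) gives $|r\Omega_{ik}-\Omega_{ij}|\le C\eta h$ for every $i$.

By (5) and Cauchy–Schwarz, the average of $|R_{ik}-\Omega_{ik}|$ over $k\in\mathcal N_j$ is also at most $C\eta h$. The new error is therefore at most $C\eta h$, which is at most $h/3$ for small $\eta$. ∎

We now fix $\eta$ so that both lemmas hold.

**Theorem 1.** Under Assumptions 1 and 2, if $nJ_*\ge C\log^2n$, then zDFA outputs the true communities with probability at least $1-n^{-3}$.

*Proof.* Suppose $\|M-\Omega\|_{\max}\le h$ in Step 5. Then $\|\bar M_i-\bar\Omega_i\|\le2bh$, so nodes of one community are always joined. If there are $K$ components, they are the communities. By Lemma 2(iii), there are $K$ components once $h<c\Delta$.

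Lemma 1 gives $\Delta\ge J_*\ge1/n$, so this happens within $t_0$ rounds. Until then, every bandwidth $\lambda$ is a power of $3$ in $[c\Delta,C]$. Such a $\lambda$ is a bounded number of triplings away from a power of $3$ in $[\Delta,1]$. Lemma 1(ii) therefore gives $J(\lambda)\ge cJ_*$.

The bound $\|M-\Omega\|_{\max}\le h$ holds initially, and Lemmas 3 and 4 preserve it in every round. The total failure probability is at most $Ct_0n^{-4}\le n^{-3}$. ∎

## Low-degree lower bound

**Definition 2.** In the *one-node experiment*, $P$, $f$ and the labels of nodes $2,\dots,n$ are fixed and known. Let $P_k,P_l$ be two closest rows of $P$. A uniform sign $y$ decides whether $\ell(1)$ is $k$ or $l$. Independently, the $\log\theta_i$ are i.i.d. uniform on $[0,\log b]$.

A function $g(A)$ has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ weights. Put
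$$\mathrm{Corr}_D=\sup_g\frac{\mathbb E[y\,g(A)]}{\sqrt{\mathbb Eg(A)^2}},$$
where the supremum is over such functions.

The best mean squared error in this class is $1-\mathrm{Corr}_D^2$. The class contains every square-integrable monomial of degree at most $D$ in arbitrary entrywise transformations of $A$, and all sums of these. Exact community recovery would determine $y$.

We first give a cumulant bound for general edge distributions.

**Lemma 5.** Let $x$ be a latent variable and let $y=y(x)$ be bounded. Given $x$, let the $A_e$ be independent with densities $(1+L_e(\cdot\,;x))Q$, where $Q$ is a fixed density, $L_e$ is bounded, and $L_e\ge-\frac12$. For a set $S$ of pairs, let $\kappa_S(a_S)$ be the joint cumulant, over $x$, of $y$ and $(L_e(a_e;x))_{e\in S}$. Then every $g$ of coordinate degree at most $D$ satisfies
$$(\mathbb E[yg])^2\le\mathbb E[g^2]\sum_{|S|\le D}2^{|S|}\|\kappa_S\|^2_{L^2(Q^S)} .$$

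*Proof.* By approximation, we may take the summands of $g$ to be bounded. Put
$$u_S=\frac{\kappa_S(A_S)}{\prod_{e\in S}(1+L_e(A_e;x))},\qquad u=\sum_{|S|\le D}u_S .$$
Cumulants are multilinear and $\int L_eQ=0$. Hence, for $e\in S$, the variable $u_S$ has conditional mean zero given $x$ and the weights other than $A_e$. So the $u_S$ are orthogonal, and $\mathbb Eu_S^2\le2^{|S|}\|\kappa_S\|^2$.

Let $g_T$ depend only on $A_T$, where $|T|\le D$. Only sets $S\subseteq T$ contribute to $\mathbb E[ug_T]$, and
$$\mathbb E[ug_T]=\int g_T\sum_{S\subseteq T}\kappa_S\,\mathbb E_x\prod_{e\in T\setminus S}(1+L_e)\,dQ^T .$$
The moment–cumulant relation states that $\mathbb E_x[y\prod_{e\in V}L_e]=\sum_{S\subseteq V}\kappa_S\,\mathbb E_x\prod_{e\in V\setminus S}L_e$. Summing over $V\subseteq T$ shows that the inner sum above equals $\mathbb E_x[y\prod_{e\in T}(1+L_e)]$. Thus $\mathbb E[ug_T]=\mathbb E[yg_T]$, and Cauchy–Schwarz finishes the proof. ∎

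The next lemma isolates the role of unimodality. After a small part of the noise law is removed, a weight may still say much more than $J$ about a known shift. It says only $O(J)$ about a shift that is spread over the whole unit interval.

**Lemma 6.** Let $f$ be an even unimodal density with $f(0)\le C$. Suppose $J=J(1)=\varepsilon w$, with $\varepsilon$ and $w$ sufficiently small. Then there are densities $Q$ and $F_\delta$, for $|\delta|\le\frac12$, such that
$$(1-3w)F_\delta\le f(\cdot-\delta),\qquad F_\delta=(1+L_\delta)Q,$$
where $L_\delta$ is uniformly bounded and $L_\delta\ge-\frac12$. For every $\varphi\in L^2[-\frac12,\frac12]$,
$$\|L_\delta\|_{L^2(Q)}^2\le C\sqrt\varepsilon,\qquad\Big\|\int\varphi(\delta)L_\delta\,d\delta\Big\|_{L^2(Q)}^2\le CJ\int\varphi^2.\tag{6}$$

*Proof.* Put $q(a)=f(|a|+\frac12)$ and $r_\delta=f(\cdot-\delta)-q\ge0$. These have masses $1-p_0$ and $p_0$, and $p_0\le1/4$ by (1). Let $Q=q/(1-p_0)$. If $p_0<w$, take $F_\delta=Q$.

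Otherwise let $k_1$ be the largest index with $p_{k_1}\ge w$. By (1), $p_{k+4}\ge p_k/2$ for $0\le k\le k_1$. Put $I=[-k_1-\frac32,\,k_1+\frac32]$ and
$$F_\delta=r_\delta\mathbf 1_I+\Big(1-\int_Ir_\delta\Big)Q .$$
The mass of $r_\delta$ outside $I$ is at most $2\int_{k_1+1}^\infty\mu=2p_{k_1+1}<2w$. Hence $Q/2\le F_\delta\le(1+3w)f(\cdot-\delta)$.

The function $L_\delta$ is obtained by centring $r_\delta\mathbf 1_I/Q$ under $Q$. It is bounded, since $Q\ge w/2$ on $I$. Centring decreases norms, so it suffices to prove (6) for $r_\delta\mathbf 1_I/Q$.

Where $|a|\in[k-\frac12,k+\frac12]$ and $2\le k\le k_1+1$, we have $r_\delta\le o_k$ and $Q\ge p_{k+2}\ge p_{k-2}/2$. By (2), this region contributes at most $CJ$ to the first quantity in (6) and at most $CJ\int\varphi^2$ to the second.

Where $|a|\le3/2$, we have $Q\ge p_3\ge p_0/2$ and $r_\delta(a)\le\zeta(a-\delta)$, with $\zeta=(f-f(2))_+$. By (1),
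$$\int\zeta\le\sum_{|k|\le2}(p_k-p_3)\le5(p_0-p_3)\le C\sqrt{p_0J}.$$
The contribution to the first quantity is at most $2f(0)p_0^{-1}\int\zeta\le C\sqrt{J/p_0}\le C\sqrt\varepsilon$. By Young's convolution inequality, the contribution to the second is at most $2p_0^{-1}(\int\zeta)^2\int\varphi^2\le CJ\int\varphi^2$. ∎

**Theorem 2.** Under Assumptions 1 and 2, let $D\ge1$ and $nJ_*\le c(D^2\log n)^{-8}$. Then, in the one-node experiment,
$$\mathrm{Corr}_D^2\le C\sqrt{nJ_*}.$$

*Proof.* We give the estimator extra information, on which it may depend arbitrarily.

*Step 1: reveal the degree parameters coarsely.* Choose $h_1\in[\Delta,1]$ with $J(h_1)\le2J_*$. Divide $[0,\log b]$ into equal cells of length $\omega\in[h_1/2,h_1]$, and reveal the cell of every $\log\theta_i$.

Each $\Omega_e$ is now within $Ch_1$ of a known number, whatever the value of $y$. Choose a constant $s$ so that $h=3^sh_1$ is at least twice this bound. Subtract the known numbers and divide by $h$. The weights become $\delta_e+\xi_e/h$ with $|\delta_e|\le\frac12$, and the rescaled noise density is at most $h\le C$.

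By Lemma 1(ii), $J:=J(h)\le CJ_*$. Apply Lemma 6 with $\varepsilon=\sqrt{nJ}$ and $w=\varepsilon/n$.

*Step 2: reveal the exceptional pairs.* Generate the weights as follows. Draw an Erdős–Rényi graph $G$ with edge probability $3w$, independently of $(y,\theta)$. For $e\notin G$, draw the weight from $F_{\delta_e}$. For $e\in G$, draw it from the remainder density in Lemma 6.

Let $\mathcal E$ be the event that node $1$ is isolated in $G$ and that $G$ is a forest whose components have at most $\log n$ nodes. Counting edges at node $1$, cycles and subtrees gives
$$\mathbb P(\mathcal E^c)\le3\varepsilon+\sum_{k\ge3}(3\varepsilon)^k+en(3e\varepsilon)^{\lfloor\log n\rfloor}\le C\varepsilon .$$
Reveal $G$. On $\mathcal E$, also reveal $\theta_i\theta_j$ and $A_{ij}$ for every $ij\in G$. The product $\theta_i\theta_j$ determines $\delta_{ij}$, so these weights carry no further information.

Consider a component $\Gamma$, which is bipartite. Record the relative position of each $\log\theta_i$ in its cell, and reflect the positions on one side of the bipartition. The positions are independent and uniform on $[0,1]$, and we have revealed exactly their differences.

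One common shift $t_\Gamma$ remains unknown. It is uniform on an interval of length $\gamma_\Gamma$, where $1-\gamma_\Gamma$ is the range of the positions. For $|\Gamma|\ge2$, the variable $\gamma_\Gamma$ has the Beta$(2,|\Gamma|-1)$ law, and for a singleton it equals $1$. Given $G$, the $\gamma_\Gamma$ are thus independent, with
$$\mathbb E[1/\gamma_\Gamma\mid G]=|\Gamma|\le\log n.\tag{7}$$

Condition on everything revealed. The variables $y$ and $(t_\Gamma)$ are independent, and $\mathbb Ey=0$. Lemma 5 applies to the remaining weights, with $x=(y,(t_\Gamma))$ and $L_e=L_{\delta_e}$.

*Step 3: bound the cumulants.* Contract each component of $G$ to a vertex. A joint cumulant vanishes if its variables split into two independent groups. So $\kappa_S=0$ unless $S$ is nonempty and forms a connected multigraph containing the vertex $\{1\}$.

For such an $S$, choose a spanning tree $\mathcal T$ rooted at $\{1\}$. Let $v=|\mathcal T|\ge1$ and $r=|S|-v$. For $e\in\mathcal T$, let $\Gamma(e)$ be its endpoint farther from the root.

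Expose $y$, and then expose the shifts so that parents precede children. Given the earlier variables, $\delta_e$ is a monotone function of $t_{\Gamma(e)}$. Its derivative has magnitude $\omega|\Omega_e|/h\ge c$. Consequently, for every $V\subseteq\mathcal T$, the vector $\delta_V=(\delta_e)_{e\in V}$ has a density bounded by
$$\Lambda_V=\prod_{e\in V}\frac{C}{\gamma_{\Gamma(e)}}.$$
This is where the unknown degree parameters are used.

Let $\beta\subseteq S$, $V=\beta\cap\mathcal T$ and $\iota\in\{0,1\}$. Fix the arguments $a_e$ for $e\in\beta\setminus V$, and put $Z=y^\iota\prod_{e\in\beta\setminus V}L_e$. The signed measure $\mathbb E_x[Z;\,\delta_V\in\cdot\,]$ has a density $\varphi$ with $\int\varphi^2\le\Lambda_V\,\mathbb E_xZ^2$.

The second bound in (6) bounds an operator between Hilbert spaces, so it tensorizes over $V$. Apply it to $\varphi$, and then integrate the remaining arguments using the first bound in (6). This gives
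$$\Big\|\mathbb E_x\Big[y^\iota\prod_{e\in\beta}L_e\Big]\Big\|^2_{L^2(Q^\beta)}\le(C\sqrt\varepsilon)^{|\beta\setminus V|}\prod_{e\in V}\frac{CJ}{\gamma_{\Gamma(e)}}.\tag{8}$$

The cumulant $\kappa_S$ is a sum over partitions $\pi$ of its $|S|+1$ variables. Each term is a product of moments as in (8), with a coefficient of absolute value $(|\pi|-1)!$. These absolute values sum to at most $(|S|+1)^{|S|}$. Different blocks involve disjoint arguments, so their norms multiply. Therefore, for $|S|\le D$,
$$2^{|S|}\|\kappa_S\|^2\le(8D^2)^{v+r}(C\sqrt\varepsilon)^r\prod_{e\in\mathcal T}\frac{CJ}{\gamma_{\Gamma(e)}}.$$

*Step 4: sum.* Grow $\mathcal T$ one edge at a time, and then add the other edges. This shows that there are at most $(nD\log n)^v(2D\log n)^{2r}$ sets $S$ with given $v$ and $r$.

Let $\Sigma$ be the sum in Lemma 5. The components $\Gamma(e)$ are distinct, so (7) gives
$$\mathbb E[\Sigma\mathbf 1_{\mathcal E}]\le\sum_{v\ge1}\big(CD^3\varepsilon^2\log^2n\big)^v\sum_{r\ge0}\big(CD^4\sqrt\varepsilon\log^2n\big)^r\le C\varepsilon .$$
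The last step uses the hypothesis, which makes $D^4\sqrt\varepsilon\log^2n$ smaller than any prescribed constant.

Cauchy–Schwarz on $\mathcal E$ and on $\mathcal E^c$ now yields
$$\mathbb E[yg]\le\sqrt{\mathbb Eg^2}\Big(\sqrt{\mathbb E[\Sigma\mathbf 1_{\mathcal E}]}+\sqrt{\mathbb P(\mathcal E^c)}\Big)\le C\sqrt{\varepsilon\,\mathbb Eg^2}.$$
Since $\varepsilon\le C\sqrt{nJ_*}$, the theorem follows. ∎

**Remark 2.** The estimator in the proof may depend arbitrarily on the degree parameters rounded to precision $h_1$. The bound therefore survives a free solution of all coarser stages of the problem.

## Statistical threshold and size of the gap

For densities $\mathsf p,\mathsf q$, put
$$t=\frac{\mathsf q-\mathsf p}{\mathsf q+\mathsf p},\qquad\chi=\int\frac{(\mathsf q-\mathsf p)^2}{\mathsf q+\mathsf p}.$$
Then
$$2\mathsf h^2(\mathsf p,\mathsf q)\le\chi\le4\mathsf h^2(\mathsf p,\mathsf q),\qquad\int t\mathsf q=-\int t\mathsf p=\frac\chi2,\qquad\int t^2(\mathsf p+\mathsf q)=\chi.\tag{9}$$
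For product laws, let $d$ be the sum of the coordinatewise values of $\mathsf h^2$. The next lemma is Birgé's estimator based on tests [22], using the statistic of [23]. We include its short proof.

**Lemma 7.** Given a finite set $\mathcal M$ of product laws, there is an estimator $\hat{\mathsf p}\in\mathcal M$ with the following property. Under any product law $\mathsf s$, with probability at least $1-n^{-5}$,
$$d(\mathsf s,\hat{\mathsf p})\le C\Big(\min_{\mathsf p\in\mathcal M}d(\mathsf s,\mathsf p)+\log|\mathcal M|+\log n\Big).$$

*Proof.* Work first in one coordinate, and write $\mathsf h^2=\mathsf h^2(\mathsf s,\mathsf p)$. We have $\mathsf s-\mathsf p=2\sqrt{\mathsf p}(\sqrt{\mathsf s}-\sqrt{\mathsf p})+(\sqrt{\mathsf s}-\sqrt{\mathsf p})^2$. With (9) and Cauchy–Schwarz, this gives
$$\mathbb E_{\mathsf s}t\le-\chi/4+10\mathsf h^2,\qquad\mathbb E_{\mathsf s}t^2\le2\chi+4\mathsf h^2 .$$
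Since $|t|\le1$, it follows that $\mathbb E_{\mathsf s}e^{t/16}\le\exp(-\chi/128+\mathsf h^2)$.

Say that $\mathsf q$ beats $\mathsf p$ if the sum of $t$ over the coordinates is nonnegative. This has probability at most $\exp\{d(\mathsf s,\mathsf p)-d(\mathsf p,\mathsf q)/64\}$. Let $\hat{\mathsf p}$ minimize $\max\{d(\mathsf p,\mathsf q):\mathsf q\text{ beats }\mathsf p\}$.

Let $\mathsf p^*$ be a candidate closest to $\mathsf s$. With probability at least $1-n^{-5}$, its criterion is at most $r=64(d(\mathsf s,\mathsf p^*)+\log|\mathcal M|+5\log n)$. One of $\mathsf p^*$ and $\hat{\mathsf p}$ beats the other, so $d(\mathsf p^*,\hat{\mathsf p})\le r$. The triangle inequality for $\sqrt d$ finishes the proof. ∎

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(i) If $f$ is known and $nH_*\ge C\log n$, some estimator recovers the communities exactly with probability at least $1-n^{-3}$. It needs neither $\theta$ nor $P$.

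(ii) In the one-node experiment, every function $g$ of $(A,\theta)$ satisfies $(\mathbb E[yg])^2\le CnH_*\,\mathbb Eg^2$.

(iii) Let $K=2$ and $P_{11}=P_{22}$, and let $f,P,\theta$ be known. If $nH_*\ge C\log^2n$, exact recovery is possible in polynomial time with probability at least $1-n^{-3}$. Here an evaluation of $f$, or of $\chi$ for two translates of $f$, counts as one operation.

*Proof.* (i) We use Lemma 1(i) throughout. Fix a node $i$, and apply Lemma 7 to the network without it. As candidates, take all labelings, with $\theta$ and $P$ on bounded grids of mesh $n^{-2}$. Then $\log|\mathcal M|\le Cn\log n$, and the best candidate has $d\le C$. We obtain a matrix $M$, independent of row $i$ of $A$, with
$$\sum_{j,k\ne i}H(M_{jk}-\Omega_{jk})\le Cn\log n .$$
Hence some $k\ne i$ in the community of $i$ satisfies $\sum_{j\ne i}H(M_{kj}-\Omega_{kj})\le C\log n$.

Now apply Lemma 7 to row $i$. Use the candidates $rM_k$, where $k\ne i$ and $r\in[0,b]\cap n^{-1}\mathbb Z$. By Lemma 2(ii), one of them has $d\le C\log n$. We obtain a vector $R_i$ with
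$$\sum_{j\ne i}H(R_{ij}-\Omega_{ij})\le C\log n .$$
These bounds hold for all $i$ with probability at least $1-2n^{-4}$.

Join $i$ and $k$ if $\sum_{j\ne i,k}H(R_{ij}-rR_{kj})\le C_1\log n$ for some $r\in[1/b,b]$. For a suitable constant $C_1$, nodes of the same community are joined. If nodes of different communities were joined, the triangle inequality and Lemma 2(iii) would give $(n/b-2)H(c\Delta)\le C\log n$. Since $H(c\Delta)$ is at least a constant multiple of $H_*$, this contradicts the hypothesis.

(ii) Given $\theta$, the two laws of $A$ differ only in row $1$, by shifts of at most $2b^2\Delta$. Their squared Hellinger distance is therefore at most $CnH_*$. Given $\theta$, the mean of $\mathbb E[y\mid A,\theta]^2$ equals $\chi/2$ for these two laws. Apply (9) and Cauchy–Schwarz.

(iii) Write the labels as signs $z_i$. For a pair $e=ij$, let $\mathsf q$ and $\mathsf p$ be the densities of $A_e$ when $z_iz_j=1$ and when $z_iz_j=-1$. Put $\psi_e=\sqrt2\,t/\chi$.

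The two densities differ by a shift of at least $\Delta$, so $\chi\ge2H_*$. By (9),
$$\mathbb E\psi_e(A_e)=z_iz_j/\sqrt2,\qquad\mathbb E\psi_e(A_e)^2\le1/H_*,\qquad|\psi_e|\le1/H_* .$$
The matrix $zz'/\sqrt2$ satisfies Assumption 1. Apply Lemma 4 to it with $M=0$, $h=1$ and $J=H_*$. The signs of the resulting entries equal $z_iz_j$. ∎

**Corollary 1.** Under Assumptions 1 and 2,
$$(H_*/20)^{4/3}\le J_*\le H_* .$$
Hence zDFA recovers the communities with probability at least $1-n^{-3}$ whenever $nH_*^{4/3}\ge C\log^2n$. For log-concave $f$, the condition $nH_*\ge C\log^2n$ suffices.

*Proof.* By Lemma 1, $J_*\le J(\Delta)\le H_*$, and $H_*\le H(h)\le20J(h)^{3/4}$ for every $h\ge\Delta$. In the log-concave case, $H_*\le256J_*$. Apply Theorem 1. ∎

**Example 1 (log-concave noise).** For Normal, Logistic, Laplace and uniform noise, zDFA reaches the statistical threshold up to a factor $\log^2n$. Let $\sigma\ge1$. For $N(0,\sigma^2)$ noise, $H_*\asymp\Delta^2/\sigma^2$. By Theorem 3(ii), a guarantee based on the variance alone cannot go beyond $\sigma\asymp\Delta\sqrt n$. For noise uniform on $[-\sigma,\sigma]$, however, $H_*=\Delta/(2\sigma)$. The same algorithm then succeeds up to $\sigma=c\Delta n/\log^2n$.

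**Example 2 (the largest gap).** Take two equal communities, $b=4$, and
$$P=\frac15\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad\xi\sim(1-\alpha)N(0,\sigma^2)+\alpha N(0,1/\sigma),\qquad\alpha=\sigma^{-3/2},$$
with $\sigma\to\infty$. Thus a small unknown set of weights is measured accurately. Assumptions 1 and 2 hold.

Under $f$, the interval $|a|\le\sigma^{-1/2}$ has probability
$$\big(\sqrt{2/\pi}+\mathbb P(|N(0,1)|\le1)+o(1)\big)\sigma^{-3/2}.$$
Under $f(\cdot-\Delta)$, it has probability $(\sqrt{2/\pi}+o(1))\sigma^{-3/2}$. Data processing gives $H_*\ge c\sigma^{-3/2}$.

Next write $p_k(1)=(1-\alpha)g_k+\alpha s_k$, where $g_k$ and $s_k$ come from the wide and the narrow component. Then
$$J(1)\le\sum_{k\ge0}\frac{2(g_k-g_{k+1})^2}{g_k}+\frac{2\alpha^2}{p_0}+2\alpha\sum_{k\ge1}s_k\le\sigma^{-2}+C\alpha^2\sigma+2e^{-\sigma/8}\le C\sigma^{-2}.$$
Here the first sum is at most eight times the value of $H(1)$ for $N(0,\sigma^2)$. With Corollary 1, we conclude that
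$$H_*\asymp\sigma^{-3/2},\qquad J_*\asymp\sigma^{-2}\asymp H_*^{4/3}.$$

For $\sigma=n^a$ there are three regimes.

- If $0<a<1/2$, zDFA recovers the communities exactly.
- If $1/2<a<2/3$, exact recovery is statistically possible, and it takes polynomial time when $\theta$ is known. With $\theta$ unknown, $\mathrm{Corr}_D\to0$ for all $D\le n^{(2a-1)/17}$.
- If $a>2/3$, no estimator has nonvanishing correlation with $y$ in the one-node experiment.

Letting $a$ decrease to $1/2$ shows that no exponent smaller than $4/3$ gives a general sufficient condition for low-degree estimators.

## Conclusion

Under Assumptions 1 and 2, community detection in the DCDFM has two thresholds. The statistical one depends on the Hellinger distance at the separation of the communities. The low-degree barrier depends on the least informative precision between that separation and the scale of the weights. One spectral algorithm, which does not know the noise distribution, succeeds within logarithmic factors of that barrier. The cost of unknown degree parameters ranges from logarithmic factors for log-concave noise to a power $4/3$ in the required number of nodes.

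Our hardness result covers functions of low coordinate degree, and a reduction from a standard hard problem remains open. So do the sharp logarithmic factors, and the thresholds for multimodal noise and for unbounded ratios of degree parameters.
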